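# Identifying Confounded Causal Representations from Strategic Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning seeks latent causal variables and their graph from entangled observations. For nonparametric models and unpaired data, known guarantees of complete recovery need perfect single-node interventions and no confounding. Soft interventions alone provably leave variables mixed with their parents. In this paper, we show that all of these restrictions can be removed when the interventions are best responses to rewards chosen by the learner. Our main assumption is that the average cost of effort is additive across variables and changes monotonically with each variable's current level. We then identify the variables, the graph, the mechanisms and the joint noise law, under any invertible continuous mixing and arbitrary confounding. For $n$ variables with quadratic costs and a random cost multiplier, $4n+5$ deployments suffice, and three suffice for analytic models. We also give a spectral algorithm with a finite-sample guarantee, and show that dependence of the cost on the level cannot be dropped.

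## 1 Introduction

The variables that explain a system are often not the ones that are recorded. An examiner hears a performance, while the quantities that cause one another are the performer's skills. Causal representation learning (CRL) aims to recover such variables and the graph that relates them (Schölkopf et al., 2021). One distribution is not enough, even when the variables are independent (Hyvärinen and Pajunen, 1999). The theory therefore relies on data from several environments.

The strongest results ask a great deal of these environments. When both the mechanisms and the mixing are nonparametric, they use two perfect interventions on each node and assume no confounding (von Kügelgen et al., 2023; Varıcı et al., 2024). Each intervention must cut a single variable off from its causes, although the learner does not yet know what the variables are. Relaxing these requirements is a recurring open question:

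> Can a confounded, nonparametric latent causal model be fully identified from unpaired data, using interventions that cut no edges and act on many unknown targets at once?

Without more information about the interventions, the answer is no (Jin and Syrgkanis, 2023). We give a positive answer for a learner who knows the *reward* that the interventions were made to obtain.

### 1.1 Paper Contributions

We study CRL in a population that best responds to published scoring rules (Section 3). The learner sees one distribution per rule. It never sees efforts, costs, intervention targets or the same individual twice. We show that these distributions determine the average cost of moving between observations (Section 4).

We then show that this cost determines the latent model. For polynomial costs, it suffices to reward $O(n)$ randomly chosen observations, and fewer than $n$ do not suffice. For quadratic costs, we give a spectral algorithm whose error bound depends on the mixing only through the complexity of a regression class (Section 5). Finally, we identify the model under nonparametric costs, with arbitrary individual variation around the average (Section 6).

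To our knowledge, these are the first results that recover every latent variable and the graph in this generality without perfect interventions or pairing. They need no faithfulness or sufficient-variability condition. They do assume a model of behavior, so they do not subsume results for passively observed environments.

## 2 Related Works

### 2.1 Causal Representation Learning

With one perfect intervention per node, Squires et al. (2023) identify linear models, and Buchholz et al. (2023) identify linear Gaussian latents under nonlinear mixing. With two per node, von Kügelgen et al. (2023) and Varıcı et al. (2024) allow general mechanisms. Brehmer et al. (2022) use paired observations from before and after a perfect intervention.

For soft interventions, Jin and Syrgkanis (2023) prove that a variable can remain mixed with certain of its parents. Ng et al. (2025) recover the graph under nonparametric mixing and sufficient-change conditions, with a similar ambiguity in the variables. In a linear model, Dadgostari and Nazemi (2026) show that shifts reveal only the composite map from noise to observations. Li et al. (2024) allow confounding but take the latent diagram as input. Acartürk et al. (2024) give finite-sample guarantees under linear mixing.

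### 2.2 Learning from Strategic Responses

Strategic classification (Hardt et al., 2016) is closely tied to causal inference (Miller et al., 2020). Shavit et al. (2020) and Harris et al. (2022) use deployed rules to estimate linear causal effects. Bracale et al. (2024) estimate costs from unpaired distributions by optimal transport.

Yan et al. (2023) use deployed rules to orient a graph over observed, unconfounded variables. We use their model of effort as a shift at each node with a separable, state-dependent cost. We also use their observation that a node's residual moves only by the effort spent on that node, and their order of elimination from the leaves upward. By contrast, our variables are latent and confounded.

Several other tools are borrowed. Inferring costs from the mass missing near a discontinuous incentive is standard in public finance (Kleven and Waseem, 2013). Cancelling the mixing through density ratios, then comparing spans of sufficient statistics, comes from nonlinear ICA (Hyvärinen and Morioka, 2016; Khemakhem et al., 2020). Our dimension count follows Balan et al. (2006), and our four-point test is related to the uniqueness of additive utilities (Debreu, 1960).

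## 3 Strategic Causal Representation Learning

Consider a conservatory that receives recordings from applicants. A recording reflects latent skills, such as technique and phrasing. Technique improves phrasing, and an unrecorded factor such as early schooling affects both. Suppose the conservatory offers a scholarship for matching a reference recording. Applicants for whom this is cheap will practice until they match it, and the rest will not change. The recordings that disappear from the pool therefore show who found the reference easy to reach.

**Key Features of the Setup.**

- Scoring rules depend only on observations, so the learner cannot address a latent node.
- A response typically moves every node, by amounts that differ across individuals.

**Setup.** A model $M$ generates an observation $X$ in a fixed set $\mathcal X\subseteq\mathbb R^D$ by
$$Z_i=g_i(Z_{\mathrm{pa}(i)},U_i)\quad(i\in[n]),\qquad X=\phi(Z).$$
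The graph is acyclic. Each $g_i$ is continuous, depends on each listed parent, and is a bijection of $\mathbb R$ in its last argument. The mixing $\phi:\mathbb R^n\to\mathcal X$ is a homeomorphism. The noise $U$ has a positive density on $\mathbb R^n$. Its coordinates may be dependent, which allows arbitrary confounding.

The map $U\mapsto Z$ is a continuous bijection of $\mathbb R^n$, hence a homeomorphism by invariance of domain. We write $\Phi$ for the map $U\mapsto X$, and $z(x),u(x)$ for the latent values of an observation $x$. The law of $X$ is $\mathcal D_0$.

**Objective.** Two models $M,\tilde M$ with the same $\mathcal D_0$ are *equivalent* if, after relabeling nodes,
$$\tilde z_i(x)=\tau_i(z_i(x)),\qquad \tilde u_i(x)=\lambda_i u_i(x)+\mu_i\qquad\text{for all }i,x,$$
where each $\tau_i$ is a homeomorphism of $\mathbb R$ and $\lambda_i\ne0$. We aim to identify $M$ up to equivalence.

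A node $j\neq i$ is a parent of $i$ exactly when $u_i$, as a function of $z$, depends on $z_j$. Equivalent models thus have the same graph. They also have the same mechanisms and noise law up to these changes of units, and hence the same counterfactuals.

### 3.1 Modeling Effort and Cost

An effort $a\in\mathbb R^n$ replaces $u$ by $u+a$, and the change propagates through the graph. Under additive noise, this adds $a_i$ to the $i$th structural equation.

An individual in state $z$ has a private continuous cost function $\gamma:\mathbb R^n\to[0,\infty)$ that vanishes only at $0$. Its law may depend on $z$. We constrain only its mean: for all $a$ and $z$,
$$\mathbb E[\gamma(a)\mid Z=z]=\sum_{i=1}^n c_i(|a_i|;z_i).\tag{1}$$
Each $c_i$ is continuous, is strictly increasing in its first argument, and satisfies $c_i(0;\cdot)=0$. Deterministic costs are a special case. All costs are unknown to the learner.

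### 3.2 Individual's Best Response

Facing a scoring rule $f$, an individual chooses
$$a^*\in\arg\max_a\ f(\Phi(u+a))-\gamma(a),$$
with any measurable tie-breaking. A *deployment* of $f$ reveals the law $\mathcal D_f$ of $\Phi(U+a^*)$.

We deploy only *prizes* $f=h\mathbf 1_A$, which pay $h>0$ on a compact set $A\subset\mathcal X$. The rewarded points are called *anchors*. Our central object is the mean cost of moving from $x$ to $x'$:
$$C(x,x')=\sum_i c_i\big(|u_i(x')-u_i(x)|;\,z_i(x)\big).\tag{2}$$
We also write $C(x,A)=\min_{x'\in A}C(x,x')$.

**Example 1.** Let $Z_1=U_1$, $Z_2=Z_1+U_2$ and $c_i(t;z_i)=e^{z_i}t^2$. Moving from $z$ to $z+\delta$ costs
$$e^{z_1}\delta_1^2+e^{z_2}(\delta_2-\delta_1)^2.$$
The individual pays only for the part of $\delta_2$ that is not inherited from $Z_1$. The squared terms involve the noise coordinates, while their weights involve the causal variables. Our proofs separate these two factors.

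## 4 What Strategic Responses Reveal

### 4.1 Costs That Ignore the Level

Without the weights in Example 1, the cost would be a squared distance in $u$, and the edge would leave no trace. This obstruction is general. Proofs for this section are in Appendix A.

**Proposition 1.** *Suppose $c_i(t;z_i)$ does not depend on $z_i$. Let $e$ be any admissible mechanism whose parents are non-descendants of $i$. Then some model with mechanism $e$ at node $i$ gives the same responses as $M$ to every scoring rule.*

### 4.2 Measuring the Cost

Proposition 1 motivates the following classes.

- Costs are **regular** if $c_i(t;z_i)=\kappa_i(z_i)\rho_i(t)$, where $\kappa_i$ is positive and strictly monotone, $\rho_i(t)\to\infty$, and $t^{-1}\log\rho_i(t)\to0$ as $t\to\infty$. We extend $\rho_i$ evenly to $\mathbb R$. Every power $\rho_i(t)=|t|^p$ with $p>0$ is allowed.
- Costs have **degree $r$** if they are regular and each extended $\rho_i$ is a polynomial of some degree $r_i\le r$. Necessarily $r_i\ge2$.
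- A model is **proportional** if $\gamma(a)=W\sum_i c_i(|a_i|;Z_i)$. Here $W$ is independent of $Z$, has mean one, and has an unknown positive density on $(0,\infty)$.

**Proposition 2.** *Let $M$ and $\tilde M$ have the same $\mathcal D_0$.*

*(a) If they give the same distribution under $h\mathbf 1_{\{x'\}}$ for all rational $h>0$, then $C(\cdot,x')=\tilde C(\cdot,x')$.*

*(b) Suppose both are proportional and $M$ has regular costs. Let $A_1,\dots,A_m$ be finite nonempty sets. If the models give the same distributions under the $m+2$ rules $\mathbf 1_{A_1},\dots,\mathbf 1_{A_m},\frac12\mathbf 1_{A_1},\frac13\mathbf 1_{A_1}$, then $C(\cdot,A_k)=\tilde C(\cdot,A_k)$ for all $k$.*

### 4.3 Assumptions

Table 1 lists what each result needs beyond Section 3. All results also use $\mathcal D_0$.

| Result | Mean cost | Other assumptions | Anchors | Deployments |
|---|---|---|---|---|
| Theorem 3 | degree $r$ | proportional | $2rn+3$ | $2rn+5$ |
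| Corollary 5 | degree $r$ | proportional, analytic | $2rn+3$ | $3$ |
| Theorem 6(b) | degree $2$ | locally bounded costs, regression class | $(n+1)(2n+1)$ | one prize lottery per anchor |
| Theorem 7 | regular | none | a dense sequence | countably many |

*Table 1: Summary of the identification results.*

## 5 Identification with a Linear Number of Deployments

### 5.1 Polynomial Costs

Given anchors $x_1,\dots,x_m$, define the *cost vector* $\mathbf C(x)=(C(x,x_k))_{k\le m}$. Let $b_i=(u_i(x_k))_{k\le m}$ hold the $i$th noise coordinates of the anchors. Powers of vectors are taken entrywise. The difficulty is that the $b_i$ are unknown, so a competing model may place the anchors anywhere in its own latent space.

**Theorem 3.** *Let $M$ have costs of degree $r$, and draw $m=2rn+3$ anchors independently from $\mathcal D_0$. With probability one, every model with costs of degree $r$ and the same $\mathcal D_0$ and $\mathbf C$ is equivalent to $M$. In particular, $\mathcal D_0$ and $2rn+5$ deployments identify a proportional $M$ among proportional models with costs of degree $r$.*

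**Proof Sketch.** Working upward from the leaves, we show that the cost vectors span exactly the same space as the vectors $b_i^l$ with $l\le r_i$. For random anchors, a vector and its square both lie in this space only if the vector is a polynomial in a single $b_i$. This fixes the anchors' coordinates. Each $\mathbf C(x)$ then determines a polynomial whose zero is $u(x)$ and whose weights are the $\kappa_i(z_i(x))$. Appendix C has the full proofs for this section. ∎

For fixed $r$, the number of anchors is optimal up to a constant factor.

**Proposition 4.** *Let $M$ be proportional, with costs of degree $r$ and continuously differentiable $g_i,\kappa_i$. For any $m<n$ anchors, some inequivalent model of the same kind has the same $\mathcal D_0$ and the same distribution under every rule $h\mathbf 1_{\{x_k\}}$.*

Call a model *analytic* if the $g_i$ and $\kappa_i$ are real analytic and $\Phi$ is a real analytic immersion. For such models, all anchors can be rewarded at once.

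**Corollary 5.** *Let $A$ be the set of anchors in Theorem 3. Among analytic proportional models with costs of degree $r$, the law $\mathcal D_0$ and the three deployments $\mathbf 1_A,\frac12\mathbf 1_A,\frac13\mathbf 1_A$ identify $M$ with probability one.*

### 5.2 A Spectral Algorithm under Quadratic Cost

Now let $\rho_i(t)=t^2$. With quadratically many anchors, the $b_i$ can be found by linear algebra on matrices of size polynomial in $n$.

Let $\Pi$ be the projection of $\mathbb R^m$ orthogonal to the all-ones vector $\mathbf 1$. For compact $K\subset\mathcal X$, define
$$\Sigma=\mathbb E_{\mathcal D_0}\big[\mathbf 1_K(X)\,\Pi\mathbf C(X)\mathbf C(X)^\top\Pi\big].$$
We take $K$ large enough that $\Sigma$ has rank $2n$, which Appendix C.4 shows is possible.

**Algorithm 1** (Recovery of latent variables from cost vectors).

1. Let $P$ project onto the top $2n$ eigenvectors of $\Sigma$.
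2. On symmetric $m\times m$ matrices, form the linear map $T\mapsto\big(T-PTP,\ (\Pi-P)\operatorname{diag}T\big)$. Let $\mathcal N$ be the span of the right singular vectors for its $n$ smallest singular values.
3. Project two independent Gaussian symmetric matrices onto $\mathcal N$ to obtain $T_1,T_2$.
4. Let $T_2^+$ be the pseudoinverse of the best rank-$n$ approximation of $T_2$. Let $v_1,\dots,v_n$ be unit eigenvectors of $T_1T_2^+$ for its $n$ eigenvalues of largest modulus.
5. For an observation $x$, solve $\mathbf C(x)=s\mathbf 1-2\sum_i y_iv_i+\sum_i\zeta_iv_i^2$ by least squares. Return $\zeta_i(x)$ and $y_i(x)/\zeta_i(x)$.

Steps 3 and 4 are Jennrich's simultaneous diagonalization (see Leurgans et al., 1993).

**Theorem 6.** *Let $M$ have costs of degree $2$, and draw $m=(n+1)(2n+1)$ anchors independently from $\mathcal D_0$. The following hold almost surely, after relabeling.*

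*(a) The output $\zeta_i$ is a strictly monotone function of $z_i$, and $y_i/\zeta_i$ is a nonconstant affine function of $u_i$.*

*(b) Suppose every individual in $K$ can reach every anchor at cost at most $H$. Suppose a known class of $[0,\frac12]$-valued functions of pseudo-dimension $d\ge1$ contains each $\eta_k=\mathbf 1_K\,C(\cdot,x_k)/(H+C(\cdot,x_k))$. Then, for $N\ge2$, a sample of $(m+1)N$ individuals yields estimates that satisfy, with probability at least $0.9$,*
$$\max_i\big\|(\hat\zeta_i-\zeta_i)\mathbf 1_K\big\|_{L^2(\mathcal D_0)}\le\Lambda\sqrt{d\log N/N},$$
*provided the right side is at most $1$. The constant $\Lambda$ depends on the latent model, the latent positions of $K$ and the anchors, $H$, and the draws in Step 3. It does not depend on $\phi$ or $D$.*

**Proof Sketch.** The kernel of the map in Step 2 is spanned by the matrices $b_ib_i^\top$, after centering, so Step 4 recovers the $b_i$. Each entry of $\mathbf C$ can be estimated by regressing an indicator of being offered a prize on the observation. Every step is smooth near its exact input. ∎

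## 6 Identification under General Costs

Beyond polynomial costs, the cost vectors need not lie in a small subspace. We replace the span argument with a test on four anchors. The competing model is now unrestricted: its costs need not be regular, and neither model needs to be proportional.

**Theorem 7.** *Let $M$ have regular costs, and let $x_1,x_2,\dots$ be dense in $\mathcal X$. Every model with the same $\mathcal D_0$ and the same distribution under $h\mathbf 1_{\{x_k\}}$, for all $k$ and all rational $h>0$, is equivalent to $M$.*

**Proof Sketch.** Take two anchors and exchange some of their noise coordinates. By (2), this does not change the sum of the costs of reaching them. We prove the converse: if two pairs of anchors have the same total cost from every starting point, they differ by such an exchange. Hence $C$ determines the coordinate axes of $u$. Symmetry of the cost fixes the parametrization of each axis up to an affine map. The cost of a unit step along axis $i$ then reveals $z_i$. Appendix D has the full proof. ∎

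The theorem also holds with ordinary binary classifiers that accept small balls around the anchors (Appendix D).

## 7 Discussion

**Why the Parent Ambiguity Disappears.** In Example 1, replacing $Z_2$ by $Z_2-Z_1$ turns every soft intervention into another soft intervention. A passive learner cannot tell the two descriptions apart. Responses to known rewards also reveal prices, and the price of effort at node 2 is a function of $Z_2$ and not of $Z_2-Z_1$.

**Beyond Independent Noise.** Interventional CRL usually finds the latent coordinates through a factorization of the density. We find them through the additivity of the cost. The noise law cancels in the fraction of individuals who stay put, so confounding does not affect identification.

## 8 Future Work

Our assumptions leave several questions open. We require every latent variable to be manipulable, and individuals to know the effects of their efforts. We also require the mean cost at a node to depend on that node's level alone. Exact identification from finitely many deployments is proved only for polynomial costs and prizes on finite sets. Finally, Theorem 6(b) concerns the variables rather than the graph, and we have not bounded $\Lambda$ in terms of $n$.

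## A Deferred Material from Section 4

### A.1 Proof of Proposition 1

Choose a topological order in which the nodes before $i$ are exactly its non-descendants. Define $\tilde z_i=e(z_{<i},u_i)$ and $\tilde z_j=z_j$ for $j\ne i$.

The map $(z_{<i},u_i)\mapsto(z_{<i},\tilde z_i)$ is a continuous bijection of $\mathbb R^i$, so its inverse is continuous. Hence $z_i$ is a continuous function of $\tilde z_{\le i}$. Substituting this function into the later mechanisms gives an admissible acyclic model for $\tilde z$, with the same noise $U$.

Choose the mixing $\tilde\phi$ so that $\tilde\Phi=\Phi$, and keep the joint law of $(U,\gamma)$. Equation (1) still holds, because $c_i$ ignores its level and all other levels are unchanged. Every individual faces the same optimization problem in both models. ∎

### A.2 Proof of Proposition 2

Deploy $h\mathbf 1_A$, and let $\Gamma_A=\min_{x'\in A}\gamma(u(x')-u(X))$. Individuals in $A$ stay there. Any other individual gains $0$ by staying, a negative amount by moving elsewhere outside $A$, and $h-\Gamma_A$ by moving optimally into $A$. So everyone observed outside $A$ has stayed put. On $\mathcal X\setminus A$, the observed law therefore has a density $s_{A,h}$ with respect to $\mathcal D_0$, and almost everywhere
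$$\Pr(\Gamma_A>h\mid X=x)\le s_{A,h}(x)\le\Pr(\Gamma_A\ge h\mid X=x).\tag{3}$$
The law $\mathcal D_0$ has no atoms and charges every nonempty open subset of $\mathcal X$. Continuous functions that agree almost everywhere thus agree everywhere.

**(a)** Let $A=\{x'\}$, so that $\mathbb E[\Gamma_A\mid X=x]=C(x,x')$. Fix $y\ge0$ and an integer $L\ge1$. The number of integers $l\ge1$ with $l/L<y$ lies in $[Ly-1,Ly]$, and so does the number with $l/L\le y$. By (3),
$$\Big|\frac1L\sum_{l\ge1}s_{A,l/L}(x)-C(x,x')\Big|\le\frac1L$$
almost everywhere. The same bound holds for $\tilde C$ with the same densities. Let $L\to\infty$.

**(b)** Let $F(t)=\Pr(1/W\le t)$, which is a homeomorphism from $[0,\infty)$ onto $[0,1)$. By (3), $s_{A,h}(x)=F(C(x,A)/h)$. With $\psi=\tilde F^{-1}\circ F$, every deployed rule gives
$$\tilde C(x,A)/h=\psi\big(C(x,A)/h\big)\quad\text{for all }x.\tag{4}$$

The continuous function $C(\cdot,A_1)$ vanishes on $A_1$. It is also unbounded: send one $u_i$ to infinity in the direction that increases $\kappa_i(z_i)$, with the other noise coordinates fixed. Its range is thus $[0,\infty)$.

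Applying (4) to $A_1$ with $h=1,\frac12,\frac13$ gives $\psi(2t)=2\psi(t)$ and $\psi(3t)=3\psi(t)$ for all $t\geq 0$. The numbers $2^j3^l$ with $j,l\in\mathbb Z$ are dense in $(0,\infty)$, so $\psi(t)=\lambda t$ for some $\lambda>0$. This says that $W$ and $\lambda\tilde W$ have the same law. Both $W$ and $\tilde W$ have mean one, so $\lambda=1$, and (4) gives the claim. ∎

## B Proof Preliminaries

We number the nodes of $M$ in topological order. The first lemma restricts the linear relations among the functions $C(\cdot,x_k)$.

**Lemma 8.** *Let $M$ have regular costs. Suppose $\sum_kw_kC(x,x_k)=0$ for all $x$, where the sum is finite. Define*
$$q_i(t)=\sum_kw_k\,\rho_i(u_i(x_k)-t).$$
*Then either every $q_i$ is identically zero, or some $q_i$ is injective and has no zero.*

*Proof.* The hypothesis reads $\sum_j\kappa_j(z_j)q_j(u_j)=0$ for all $u\in\mathbb R^n$. Let $i$ be the last node with $q_i\not\equiv0$, if there is one. Fix all other noise coordinates and vary $u_i=t$.

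The terms with $j>i$ vanish. The terms with $j<i$ are constant, and so is $z_{\mathrm{pa}(i)}$. Therefore
$$\kappa_i\big(g_i(z_{\mathrm{pa}(i)},t)\big)\,q_i(t)$$
is constant in $t$. The first factor is positive and injective in $t$. Since $q_i\not\equiv0$, the constant is nonzero. Hence $q_i$ is injective and has no zero. ∎

The second lemma passes from the noise to the causal variables.

**Lemma 9.** *Let $M$ have regular costs, and let $\tilde M$ be any model with the same $\mathcal D_0$. If $\tilde C=C$ and $\tilde u_i=\lambda_iu_i+\mu_i$ with $\lambda_i\ne0$ for all $i$, then the models are equivalent.*

*Proof.* Given $x$, choose $x'$ with $u(x')=u(x)+e_i$. By (2),
$$\kappa_i(z_i(x))\,\rho_i(1)=\tilde c_i(|\lambda_i|;\tilde z_i(x)).$$
Since $\kappa_i$ is injective, $z_i$ is a function of $\tilde z_i$. So the homeomorphism $z\circ\tilde z^{-1}$ of $\mathbb R^n$ acts coordinatewise, and each of its components is a homeomorphism of $\mathbb R$. ∎

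## C Deferred Material from Section 5

Let $\mathcal Q=\operatorname{span}\{t_i^l:i\in[n],\,0\le l\le r\}$, a space of polynomials on $\mathbb R^n$ of dimension $rn+1$. For a polynomial $\alpha$, write $\operatorname{ev}(\alpha)=(\alpha(u(x_k)))_{k\le m}$. Let $\mathcal S=\operatorname{span}\{\mathbf C(x):x\in\mathcal X\}$.

### C.1 Proof of Theorem 3

**Lemma 10.** *For costs of degree $r$ and any anchors, $\mathcal S=\operatorname{span}\{b_i^l:i\in[n],\,0\le l\le r_i\}$.*

*Proof.* Expanding (2) gives the inclusion $\subseteq$. For the converse, let $w\perp\mathcal S$ and apply Lemma 8. Each $q_i$ is a polynomial. An injective real polynomial has odd degree and therefore has a zero. So every $q_i$ vanishes identically. By Taylor's formula,
$$0=q_i(t)=\sum_{l=0}^{r_i}\frac{\rho_i^{(l)}(-t)}{l!}\,\langle w,b_i^l\rangle.$$
The derivatives $\rho_i^{(l)}$ are nonzero and have distinct degrees. Hence $\langle w,b_i^l\rangle=0$ for all $i$ and $l\le r_i$. ∎

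**Lemma 11.** *For $m=2rn+3$ random anchors, the following holds almost surely. For all $\alpha,\beta\in\mathcal Q$ and $1\le l\le r$, if $\operatorname{ev}(\alpha^l)=\operatorname{ev}(\beta)$, then $\alpha^l=\beta$.*

*Proof.* We use two facts about semialgebraic sets (Bochnak et al., 1998). Projection does not increase dimension. A set that projects to a base of dimension $p$, with fibers of dimension at most $p'$, has dimension at most $p+p'$.

Fix $l$. Consider all tuples $(\alpha,\beta,t^{(1)},\dots,t^{(m)})\in\mathcal Q^2\times\mathbb R^{nm}$ such that $\alpha^l-\beta$ is a nonzero polynomial that vanishes at every $t^{(k)}$. This set is semialgebraic. Its fiber over $(\alpha,\beta)$ has dimension at most $m(n-1)$. Its dimension is therefore at most
$$2(rn+1)+m(n-1)=mn-1.$$
Its projection to $\mathbb R^{nm}$ is thus Lebesgue null. The tuple $(u(x_1),\dots,u(x_m))$ has a density, so it almost surely avoids these $r$ null sets. ∎

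*Proof of the theorem.* Work on the event of Lemma 11, which does not involve the competing model $\tilde M$. The case $l=1$ shows that $\operatorname{ev}$ is injective on $\mathcal Q$.

**Locating the anchors.** Let $\mathcal Q_0=\operatorname{span}\{t_i^l:0\le l\le r_i\}\subseteq\mathcal Q$. Lemma 10 applies to both models, so
$$\operatorname{ev}(\mathcal Q_0)=\mathcal S=\operatorname{span}\{\tilde b_j^l:j\in[n],\,0\le l\le\tilde r_j\}.$$
Write $\tilde b_j=\operatorname{ev}(\alpha_j)$ with $\alpha_j\in\mathcal Q_0$. For $l\le\tilde r_j$, we have $\operatorname{ev}(\alpha_j^l)=\tilde b_j^l\in\operatorname{ev}(\mathcal Q_0)$. Lemma 11 then gives $\alpha_j^l\in\mathcal Q_0$. By injectivity of $\operatorname{ev}$, these powers span $\mathcal Q_0$.

Since $\tilde r_j\ge2$, we have $\alpha_j^2\in\mathcal Q_0$. Mixed partial derivatives vanish on $\mathcal Q_0$, so for $i\ne i'$,
$$0=\partial_i\partial_{i'}(\alpha_j^2)=2\,\partial_i\alpha_j\,\partial_{i'}\alpha_j.$$
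Each $\alpha_j$ therefore involves at most one variable. The powers of these $n$ polynomials span $\mathcal Q_0$, so each variable occurs in exactly one of them.

Relabel $\tilde M$ so that $\alpha_i$ involves $t_i$. Express $t_i$ in the spanning set and put all other variables to zero. This writes $t_i$ as a polynomial in $\alpha_i(t_i)$, so $\alpha_i$ has degree one. We conclude that $\tilde b_i=\lambda_ib_i+\mu_i\mathbf 1$ with $\lambda_i\ne0$.

**Locating every other point.** Fix $x$. The polynomials
$$\sum_i\kappa_i(z_i(x))\,\rho_i\big(t_i-u_i(x)\big)\qquad\text{and}\qquad\sum_i\tilde\kappa_i(\tilde z_i(x))\,\tilde\rho_i\big(\lambda_it_i+\mu_i-\tilde u_i(x)\big)$$
lie in $\mathcal Q$, and both evaluate to $\mathbf C(x)$. They are therefore equal.

The first vanishes at $t=u(x)$. Each term of the second is nonnegative, so each vanishes there. This gives $\tilde u_i(x)=\lambda_iu_i(x)+\mu_i$ for every $x$. Evaluating both polynomials at $t=u(x')$ now gives $C(x,x')=\tilde C(x,x')$ for all $x'$. Lemma 9 yields equivalence.

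The count of deployments follows from Proposition 2(b) with $A_k=\{x_k\}$. ∎

### C.2 Proof of Proposition 4

The map $G=\mathbf C\circ\Phi:\mathbb R^n\to\mathbb R^m$ is $C^1$. Its rank is maximal on a nonempty open set, and this rank is less than $n$. By the constant rank theorem, there is a $C^1$ chart, avoiding the points $u(x_k)$, in which $G$ does not depend on the last coordinate.

Choose a $C^1$ diffeomorphism $\chi\ne\mathrm{id}$ that moves only this coordinate and is the identity outside a compact subset of the chart. Then $G\circ\chi=G$, and $\chi$ fixes every $u(x_k)$.

Let $\tilde M$ have the same $g_i$, $c_i$ and law of $W$ as $M$. Give it noise $\chi(U)$, and choose its mixing so that $\tilde\Phi=\Phi\circ\chi^{-1}$. Then $\mathcal D_0$ is unchanged, $\tilde u=\chi\circ u$, and
$$\tilde{\mathbf C}(x)=G(\chi(u(x)))=\mathbf C(x).$$
Under $h\mathbf 1_{\{x_k\}}$, both models have density $F(C(\cdot,x_k)/h)$ away from $x_k$, and both put the remaining mass at $x_k$. The map $\chi$ is not affine, so the models are not equivalent. ∎

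### C.3 Proof of Corollary 5

Proposition 2(b) gives $C(\cdot,A)=\tilde C(\cdot,A)$. The anchors are almost surely distinct, and near $x_k$ the cheapest anchor is $x_k$ in both models. So $C(\cdot,x_k)=\tilde C(\cdot,x_k)$ near $x_k$.

An analytic immersion has local analytic left inverses. Since $\tilde\Phi$ is also a homeomorphism onto $\mathcal X$, the map $\tilde\Phi^{-1}\circ\Phi$ is analytic. Both cost functions are therefore analytic in $u\in\mathbb R^n$, so they agree everywhere. Theorem 3 applies. ∎

### C.4 Proof of Theorem 6

**(a)** Here $r=2$. Products of two elements of $\mathcal Q$ span a space that contains $\mathcal Q$ and has dimension at most $\binom{2n+2}{2}=m$. Almost surely, $\operatorname{ev}$ is injective on this space. Indeed, a nonzero polynomial is almost surely nonzero at a fresh anchor, so each anchor shrinks the kernel until it is trivial.

Translate $u$ so that $b_i\perp\mathbf 1$, which preserves these polynomial spaces. Put $p_i=\Pi b_i^2=b_i^2-\sigma_i\mathbf 1$, where $\sigma_i$ is the mean entry of $b_i^2$. By Lemma 10 and injectivity, the $2n$ vectors $b_i,p_i$ form a basis of $\Pi\mathcal S$.

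Choose finitely many points whose cost vectors span $\mathcal S$. If $K$ contains neighborhoods of these points, continuity shows that $\Sigma$ has rank $2n$. Whenever it has this rank, $P$ projects onto $\Pi\mathcal S$ and $\Pi-P$ projects onto $\mathcal S^\perp$.

A matrix in the kernel of the map in Step 2 thus has $\operatorname{diag}T\in\mathcal S$ and the form
$$T=\sum_{i,j}A_{ij}b_ib_j^\top+B_{ij}(b_ip_j^\top+p_jb_i^\top)+E_{ij}p_ip_j^\top,$$
with $A$ and $E$ symmetric. Its diagonal is the evaluation of
$$\sum_{i,j}A_{ij}t_it_j+2B_{ij}t_i(t_j^2-\sigma_j)+E_{ij}(t_i^2-\sigma_i)(t_j^2-\sigma_j).$$
By injectivity, this polynomial lies in $\mathcal Q$. Its terms of degree four force $E=0$. Those of degree three then force $B=0$, and those of degree two force $A$ to be diagonal. Conversely, each $b_ib_i^\top$ is in the kernel. Hence $\mathcal N=\operatorname{span}\{b_ib_i^\top\}$.

Let $V=[b_1,\dots,b_n]$. Then $T_l=VD_lV^\top$, where $D_1,D_2$ are diagonal and their entries have a joint density. It follows that $T_1T_2^+=VD_1D_2^{-1}V^+$. Almost surely, this matrix has $n$ distinct nonzero eigenvalues, with eigenvectors $b_i$. So $v_i=\lambda_ib_i$ with $\lambda_i\ne0$, after relabeling.

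Finally, $\mathbf C(x)=\sum_i\kappa_i(z_i)(b_i-u_i\mathbf 1)^2$, and the vectors $\mathbf 1,v_i,v_i^2$ are linearly independent. Step 5 therefore returns $\zeta_i=\kappa_i(z_i)/\lambda_i^2$ and $y_i/\zeta_i=\lambda_iu_i$.

**(b)** For each anchor $x_k$, draw $N$ individuals. With probability $\frac12$, offer an individual a prize at $x_k$ whose height is uniform on $[0,H]$. Otherwise offer nothing. Record the resulting observation $X'$. Set $Y=1$ if a prize was offered and $X'\in K\setminus\{x_k\}$, and set $Y=0$ otherwise.

By (3), an individual at $x\in K\setminus\{x_k\}$ who is offered the prize stays with probability $C(x,x_k)/H$. Hence $\mathbb E[Y\mid X']=\eta_k(X')$. Also, the law of $X'$ dominates $\frac12\mathcal D_0$.

We use the following bound (Györfi et al., 2002, Theorem 11.5). Suppose responses lie in $[0,1]$, and a $[0,1]$-valued class of pseudo-dimension $d$ contains the regression function. Then least squares on $N$ samples has expected squared $L^2$ error $O(d\log N/N)$, with an absolute constant.

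Let $\hat\eta_k$ be this estimate, and put $\hat C_k=H\hat\eta_k/(1-\hat\eta_k)$. This transformation is $4H$-Lipschitz on $[0,\frac12]$ and takes values in $[0,H]$. Form $\hat\Sigma$ from $\hat{\mathbf C}$ and $N$ fresh draws from $\mathcal D_0$. Write $\varepsilon=\sqrt{d\log N/N}$. By Markov's inequality, with probability at least $0.9$,
$$\|(\hat{\mathbf C}-\mathbf C)\mathbf 1_K\|_{L^2(\mathcal D_0)}+\|\hat\Sigma-\Sigma\|\le\Lambda_1\varepsilon,$$
where $\Lambda_1$ depends only on $m$ and $H$.

Fix the Gaussian draws. The algorithm returns $\zeta(x)=J(\Sigma)\mathbf C(x)$ for a matrix $J(\Sigma)$. By part (a), at the exact input:

- Steps 1 and 2 and the truncated pseudoinverse select spectral subspaces that are separated by a gap.
- Step 4 selects simple real eigenvalues.
- Step 5 solves a system of full column rank.

Each of these operations is smooth near its exact input, once the order and signs of the $v_i$ are fixed. So $J$ is Lipschitz and bounded near $\Sigma$. The neighborhood and the constants depend only on $\Sigma$ and the draws. Since $\|\mathbf C\|\le H\sqrt m$ on $K$, the decomposition
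$$\hat\zeta-\zeta=J(\hat\Sigma)(\hat{\mathbf C}-\mathbf C)+\big(J(\hat\Sigma)-J(\Sigma)\big)\mathbf C$$
bounds the error by $\Lambda\varepsilon$. Enlarge $\Lambda$ so that $\Lambda\varepsilon\le1$ places $\hat\Sigma$ in this neighborhood. The matrix $\Sigma$ is determined by latent quantities alone, so $\Lambda$ does not depend on $\phi$ or $D$. ∎

## D Deferred Material from Section 6

**Lemma 12.** *Let $M$ have regular costs. Suppose four points satisfy*
$$C(\cdot,x^1)+C(\cdot,x^2)=C(\cdot,x^3)+C(\cdot,x^4).$$
*Then $\{u_i(x^1),u_i(x^2)\}=\{u_i(x^3),u_i(x^4)\}$ as multisets, for every $i$.*

*Proof.* Take $w=(1,1,-1,-1)$ in Lemma 8. Fix $i$, and write $\beta_k=u_i(x^k)$, $\rho=\rho_i$ and $\sigma=\sum_kw_k\beta_k$. Since $\rho$ is even, $q_i(t)=\sum_kw_k\rho(t-\beta_k)$.

**Case $\sigma\ne0$.** For $\epsilon>0$, let $L(\epsilon)=\int_0^\infty e^{-\epsilon t}\rho(t)\,dt$. This is finite because $\rho$ grows subexponentially. As $\epsilon\downarrow0$, monotone convergence gives
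$$\epsilon L(\epsilon)=\int_0^\infty e^{-y}\rho(y/\epsilon)\,dy\to\infty.$$
For fixed $\beta$, a change of variables gives $\int_0^\infty e^{-\epsilon t}\rho(t-\beta)\,dt=e^{-\epsilon\beta}L(\epsilon)+O(1)$. Using $\sum_kw_k=0$ and evenness,
$$\int_0^\infty e^{-\epsilon t}q_i(\pm t)\,dt=\big(\mp\sigma+O(\epsilon)\big)\,\epsilon L(\epsilon)+O(1).$$
For small $\epsilon$, these two integrals have opposite signs. So $q_i$ takes both signs, and in particular it has a zero.

**Case $\sigma=0$.** The pairs share a midpoint $\beta$. Write them as $\beta\pm\delta$ and $\beta\pm\delta'$ with $\delta,\delta'\ge0$. Then $q_i(\beta+t)=q_i(\beta-t)$, so $q_i$ is not injective.

In neither case is $q_i$ both injective and free of zeros. By Lemma 8, every $q_i$ vanishes identically. This rules out the first case. In the second, $0=q_i(\beta)=2\rho(\delta)-2\rho(\delta')$, so $\delta=\delta'$. ∎

*Proof of Theorem 7.* Proposition 2(a) gives $C(\cdot,x_k)=\tilde C(\cdot,x_k)$ for all $k$. By density and continuity, $C=\tilde C$.

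**Each $u_i$ depends on one coordinate of $\tilde u$.** Let $R=u_i\circ\tilde u^{-1}$. This function is nonconstant, so it is nonconstant along some line parallel to an axis $j$. Write points of $\mathbb R^n$ as $(v,y)$, where $v$ is the $j$th coordinate, and let this line be $\{(v,y_0):v\in\mathbb R\}$.

For any $v,v',y$, consider the four observations with $\tilde u$-coordinates
$$(v,y_0),\quad(v',y),\quad(v',y_0),\quad(v,y).$$
By (2) for $\tilde M$, they satisfy the hypothesis of Lemma 12. Hence
$$\{R(v,y_0),R(v',y)\}=\{R(v',y_0),R(v,y)\}.$$
Given $v$, choose $v'$ with $R(v',y_0)\ne R(v,y_0)$. The display forces $R(v,y)=R(v,y_0)$ for every $y$. So $u_i$ is a function of $\tilde u_j$ alone.

Since $u\circ\tilde u^{-1}$ is injective, every coordinate $j$ is used by some $i$, and hence by exactly one. After relabeling, $u_i=R_i(\tilde u_i)$, with each $R_i$ continuous and injective.

**Each $R_i$ is affine.** Start from an observation $x$ with $\tilde u_i(x)=v$, and change only $\tilde u_i$, by $\pm t$ with $t>0$. The identity $C=\tilde C$ gives
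$$\kappa_i(z_i(x))\,\rho_i\big(R_i(v\pm t)-R_i(v)\big)=\tilde c_i(t;\tilde z_i(x)).$$
The two increments $R_i(v\pm t)-R_i(v)$ thus have the same absolute value. They are distinct because $R_i$ is injective, so they are opposite. That is, $R_i(v+t)+R_i(v-t)=2R_i(v)$ for all $v$ and $t$. A continuous solution of this equation is affine, and Lemma 9 completes the proof. ∎

**Remark.** Point prizes can be replaced by prizes on closed balls $A$ of $\mathcal X$ that shrink to $x_k$. These balls are compact once they are small. The argument for Proposition 2(a) identifies $\mathbb E[\Gamma_A\mid X=x]$ for almost every $x\notin A$. By continuity of $\gamma$ and monotone convergence, this increases to $C(x,x_k)$ as the radius tends to zero. The rest of the proof is unchanged.
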